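# Towards a deep limit of attention on manifolds: heat diffusion under an evolving metric and mean curvature flow

Claude

*Autonomous unpublished manuscript*

## Abstract

One attention layer at low temperature approximates one time step of a diffusion on the data manifold. In a deep network, however, each layer recomputes its similarities from features that the previous layers have moved. Can a partial differential equation describe the whole network? How many tokens does this take? For metric-attention the formal equation is ill-posed, because its density drift is a backward heat flow. We remove the drift by recentring each query, which costs a fixed number of extra attention calls and no parameters. We prove that the resulting network, with finitely many tokens, temperature $\epsilon$ and order $1/\epsilon$ layers, converges uniformly to the nonlinear heat equation whose metric is computed from the current features. The theorem holds in every dimension and codimension, for smooth layer-dependent metric and feed-forward maps, as long as the solution is smooth and embedded. On a manifold of dimension $m$, $\epsilon^{-m/2-\beta}$ random tokens suffice for any $\beta>0$, and the exponent $m/2$ is optimal. With the Euclidean metric, the network is a convergent point-cloud scheme for mean curvature flow. For instance, tokens on a simple closed plane curve enclosing area $\mathcal A$ collapse at depth $(1+o(1))\mathcal A/(\pi\epsilon)$.

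### Keywords
Attention mechanism, metric-attention, heat diffusion, mean curvature flow, point clouds

## 1 Introduction

Attention updates each token by a weighted average of all tokens, with weights that depend on the tokens themselves (Vaswani et al., 2017). Stacking such layers gives a nonlinear dynamical system. Much of its theory treats the tokens as interacting particles (Sander et al., 2022; Geshkovski et al., 2023) or studies their collapse with depth (Dong et al., 2021).

Ruan and Zhang (2024) proposed a geometric description. For tokens sampled from a manifold, they used the expansion of Coifman and Lafon (2006) to show that one layer is a first-order approximation of a drift-diffusion equation. They interpreted attention as heat diffusion under a learned metric, introduced metric-attention, and asked whether new blocks can be designed from other equations. Cassel et al. (2026) later showed that a continuum version of self-attention approximates mean curvature flow for short diffusion times.

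These short-time expansions do not control a deep network. There the manifold, the metric and the sampling all evolve, and each layer may amplify the errors of the previous ones. Indeed, the token density formally follows a backward heat equation. Bruno et al. (2025) and Bruno et al. (2026) establish this on the sphere at the level of consistency.

The same gap appears in manifold learning and numerical analysis. Mean curvature flow is classically related to repeated diffusion (Merriman et al., 1994) and to repeated graph smoothing (Hein and Maier, 2006). On meshes, convergent algorithms are known (Kovács et al., 2019; Binz and Kovács, 2021). For moving point clouds, Buet and Rumpf (2020) and Sagueni (2025) proved consistency of the discrete curvature and barrier principles. Buet et al. (2025) obtained weak limits, which are spacetime Brakke flows under a rectifiability assumption. We know of no earlier error estimate along the whole smooth flow for a moving cloud of polynomially many random points.

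In this study we prove such an estimate for a block built from softmax attention.

1. The deep network converges, token by token, to the heat equation whose metric is recomputed from the features (Theorem 1).
2. The number of random tokens needed is $\epsilon^{-m/2}$, up to an arbitrarily small power (Theorem 2). This is the size at which an attention window begins to contain other tokens.
3. The limits include mean curvature flow in Euclidean space and in the sphere. This gives an exact asymptotic depth of token collapse (Corollaries 1–3).

In Section 2 we explain why the formal limit fails and define recentred attention. In Section 3 we state the limit theorems, and in Section 4 we derive their geometric consequences. Section 5 discusses limitations. The two theorems are proved in the appendices.

## 2 From metric-attention to recentred attention

### 2.1 Metric-attention and its formal limit

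Let $x_1,\dots,x_N\in\mathbb R^n$ be tokens and let $\phi:\mathbb R^n\to\mathbb R^{n'}$ be a learned map. The keys are $y_j=\phi(x_j)$. For a query $q\in\mathbb R^{n'}$, put

$$
S_j(q)=\frac{\exp(-|q-y_j|^2/2\epsilon)}{\sum_{l}\exp(-|q-y_l|^2/2\epsilon)},\qquad A(q)=\sum_jS_j(q)\,x_j. \tag{1}
$$

Metric-attention is the update $x_i\mapsto A(y_i)$. For linear $\phi$ it is L2 self-attention (Kim et al., 2021).

Suppose that $x_i=H(\xi_i)$, where the $\xi_i$ are sampled from a measure $\mu$ on a manifold $\mathcal M$. Let $g$ be the metric induced by $\phi\circ H$ and let $\varrho=d\mu/d\mathrm{vol}_g$. Iterating the expansion of Ruan and Zhang, with time step $\epsilon$, suggests the limit

$$
\partial_tH=\tfrac12\Delta_gH+\langle\nabla\log\varrho,\nabla H\rangle_g. \tag{2}
$$

Both $g$ and $\varrho$ now depend on the unknown $H$. This makes (2) ill-posed.

**Example 1.** Let $\phi$ be the identity and let $H_0(\mathcal M)$ be the unit sphere in $\mathbb R^{m+1}$. The drift in (2) is tangential, so any smooth solution has as its image the sphere of radius $R=\sqrt{1-mt}$. The token density, projected radially to the unit sphere, then satisfies $\partial_t\hat\varrho=-R^{-2}\Delta\hat\varrho$. Hence $\hat\varrho_0=e^{c\Delta}\hat\varrho_t$ with $c>0$, and $\hat\varrho_0$ is real analytic. For a smooth density that is not analytic, (2) has no smooth solution on any time interval.

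The drift only reparametrizes the manifold. Removing it therefore preserves the evolution of shapes predicted by (2).

### 2.2 Recentred attention

The drift arises because the average $A(y_i)$ is displaced from $x_i$ towards denser regions. We subtract the observed displacement from the query and attend again. Write $t_k=k\epsilon$. We allow a layer-dependent map $\phi_t$ and a feed-forward map $b_t:\mathbb R^n\to\mathbb R^n$.

> **Algorithm 1: layer $k$ of recentred attention**
>
> **Require:** tokens $x_1^k,\dots,x_N^k$ and a number of corrections $r$.
>
> 1. Compute $y_j=\phi_{t_k}(x_j^k)$, define $A$ by (1), and set $q_i^0=y_i$.
> 2. For $l=0,\dots,r-1$, set $\;q_i^{l+1}=q_i^l+y_i-\phi_{t_k}\big(A(q_i^l)\big)$.
>
> **Return:** $x_i^{k+1}=A(q_i^r)+\epsilon\,b_{t_k}(x_i^k)$.

For $r=0$ and $b=0$ this is metric-attention. For any $r$, information is propagated by the positive row-stochastic matrix $S^k_{ij}=S_j(q_i^r)$. Each of the $r+1$ calls to $A$ is a dot-product softmax attention, with query $(q,1)$ and keys $(y_j,-|y_j|^2/2)$. The block uses no mesh and no estimate of tangent spaces or densities.

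The correction has static precedents. Mammen and Marron (1997) recentre the window of a kernel regression estimator, and Arroyo and Ortiz (2006) tilt Gaussian weights to reproduce affine functions. Suitably regularized locally linear embedding also removes the density drift (Wu and Wu, 2018). Wang and Carreira-Perpiñán (2010) suppress tangential motion in mean shift by local principal components. Our concern is stability when the correction and the averaging are iterated on moving points.

## 3 Limit properties of deep recentred attention

### 3.1 Assumptions

Let $\mathcal M$ be a compact connected smooth manifold of dimension $m\ge1$ without boundary. Let $\mu$ be a probability measure on $\mathcal M$ with smooth positive density.

**Assumption 1 (Continuum solution).** The smooth maps $H_t:\mathcal M\to\mathbb R^n$ depend smoothly on $t\in[0,T]$. Each $Y_t=\phi_t\circ H_t$ is an embedding, and

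$$
\partial_tH_t=\tfrac12\Delta_{g_t}H_t+b_t(H_t),\qquad g_t=\text{the metric induced by }Y_t. \tag{3}
$$

**Assumption 2 (Network).** The maps $\phi_t(x)$ and $b_t(x)$ are smooth in $(t,x)$ near the set $\{(t,H_t(\xi))\}$.

**Assumption 3 (Data).** The input is $x_i^0=H_0(\xi_i)$, and the points $\xi_1,\dots,\xi_N$ are *$\delta$-regular*. This means that $\mathcal M$ has a finite Borel partition into cells $V$ with

$$
\operatorname{diam}_{g_0}V\le\epsilon^{(1+\delta)/2},\qquad \big|\tfrac1N\#\{i:\xi_i\in V\}-\mu(V)\big|\le\epsilon^{\delta/2}\mu(V).
$$

Assumption 3 concerns only the input. Nothing is assumed about the tokens in later layers.

### 3.2 The deep limit

To say which point of the moving manifold a token follows, let $\psi_t$ be the flow on $\mathcal M$ of the vector field

$$
\tau_t=-\tfrac12\,(dY_t)^*\,D\phi_t(H_t)\,\Delta_{g_t}H_t,\qquad \psi_0=\mathrm{id}. \tag{4}
$$

Here $(dY_t)^*$ is the adjoint of the linear isometry $dY_t:(T_\xi\mathcal M,g_t)\to\mathbb R^{n'}$. If $\phi_t$ is affine, then $D\phi_t\,\Delta_{g_t}H_t=\Delta_{g_t}Y_t$ is normal to $Y_t(\mathcal M)$, so $\psi_t=\mathrm{id}$.

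**Theorem 1 (Deep limit of recentred attention).** *Let $0<\gamma<\delta\le1$ and let $r\ge2/\gamma$ be an integer. Suppose that Assumptions 1 and 2 hold. There are $C,\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$ and every input satisfying Assumption 3,*

$$
\max_{k\le T/\epsilon}\ \max_{i\le N}\ \big|x_i^k-H_{t_k}\big(\psi_{t_k}(\xi_i)\big)\big|\le C\epsilon^{\gamma/2}.
$$

*The constants do not depend on $N$ or on the points $\xi_i$.*

Thus the whole network follows a heat equation under its learned metric, and the limit does not depend on the sampling density.

The error in Theorem 1 may be much larger than the attention window $\sqrt\epsilon$, so we cannot linearize the attention weights about the exact solution. The proof in Appendix A uses three other ideas.

First, recentring makes the attention displacement of each key almost exactly normal to a smooth surface fitted through the keys.

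Second, normal motion deforms the sample almost affinely inside each window, even when the speed varies roughly from token to token. Affine maps preserve uniformity. Hence the quality of the sampling deteriorates on the time scale of the equation, rather than at every layer.

Third, the fitted surface differs from the exact one by a solution of a forced heat equation. Parabolic $L^p$ estimates control its curvature, and Gronwall's inequality closes the argument.

### 3.3 The number of tokens

**Theorem 2 (Optimal exponent).** *Let $\xi_1,\dots,\xi_N$ be independent with law $\mu$, let $x_i^0=H_0(\xi_i)$, and let $\beta>0$. Suppose that Assumptions 1 and 2 hold.*

*(i) Let $N\ge\epsilon^{-m/2-\beta}$ and fix $r>\max\{2,(m+2)/\beta\}$. For every $0<\gamma<\min\{1,2\beta/(m+2)\}$, the bound of Theorem 1 holds with probability at least $1-\exp(-\epsilon^{-c})$, for some $c>0$ and all small $\epsilon$.*

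*(ii) Let $N\le\epsilon^{-m/2+\beta}$, $\phi=\mathrm{id}$ and $b=0$, and fix any $r\ge0$. With probability tending to one as $\epsilon\to0$,*

$$
\max_{k\le T/\epsilon}\max_i|x_i^k-x_i^0|\le C\sqrt\epsilon\,\log(1/\epsilon).
$$

In (ii) the tokens stand still, while the solution of (3) moves. So the exponent $m/2$ cannot be lowered for this network. It depends only on the intrinsic dimension. When $\beta>(m+2)/3$, three corrections per layer suffice.

## 4 From recentred attention to mean curvature flow

In this section $\gamma,\delta,r$ are as in Theorem 1 and the input satisfies Assumption 3. By Theorem 2(i), the statements also hold with high probability for sufficiently many random tokens.

### 4.1 Euclidean attention

Take $\phi=\mathrm{id}$ and $b=0$. Then $\Delta_gH$ is the mean curvature vector, so (3) is mean curvature flow at half speed.

**Corollary 1 (Mean curvature flow).** *Let $H_t$ be such a flow, of any dimension and codimension, smooth and embedded on $[0,T]$. Then $|x_i^k-H_{k\epsilon}(\xi_i)|\le C\epsilon^{\gamma/2}$ for small $\epsilon$, all $i$ and all $k\le T/\epsilon$.*

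For plane curves this extends to all depths. A smooth simple closed curve stays smooth and embedded under the flow and shrinks to a point $x_*$ in finite time $T_*$ (Gage and Hamilton, 1986; Grayson, 1987). Its total curvature is $2\pi$, so at half speed the enclosed area decreases at rate $\pi$. Thus $T_*=\mathcal A/\pi$, where $\mathcal A$ is the initial area. Put $H_t\equiv x_*$ for $t\ge T_*$.

**Corollary 2 (Depth of collapse).** *For tokens on a smooth simple closed plane curve,*

$$
\sup_{k\ge0}\max_i|x_i^k-H_{k\epsilon}(\xi_i)|\to0\qquad(\epsilon\to0).
$$

*In particular, the diameter of the tokens after $\lfloor t/\epsilon\rfloor$ layers tends to zero if and only if $t\ge\mathcal A/\pi$.*

To see this, fix $\alpha>0$ and choose $T'<T<T_*$ such that $H_t(\mathcal M)\subset B(x_*,\alpha)$ for $t\ge T'$. Corollary 1 applies up to time $T$ and places the tokens in $B(x_*,2\alpha)$. They stay there, since every layer forms convex combinations. The same argument gives convergence at all depths for strictly convex hypersurfaces, which also shrink to points (Huisken, 1984).

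### 4.2 Dot-product attention with normalized keys

Take $\phi(x)=x/|x|$ and $b(x)=mx/2$. Then $S_j(q)$ is proportional to $\exp(\langle q,y_j\rangle/\epsilon)$. For a submanifold of the unit sphere, the mean curvature vector inside the sphere is $\Delta_gH+mH$. Hence spherical mean curvature flow at half speed solves (3), with $Y=H$ and $\tau=0$.

**Corollary 3 (Spherical flow).** *For inputs on a submanifold of the unit sphere, this network follows mean curvature flow in the sphere, with the error of Corollary 1. In particular, tokens on a closed embedded minimal submanifold move by $O(\epsilon^{\gamma/2})$ during $T/\epsilon$ layers.*

### 4.3 Products of attention matrices

Append to the features a coordinate that $\phi$ and $b$ neither read nor change. Theorem 1 then describes how the whole network propagates information.

**Corollary 4.** *In the setting of Theorem 1, let $f_0$ be smooth and let $\partial_tf_t=\frac12\Delta_{g_t}f_t$. Uniformly in $i$ and $k\le T/\epsilon$,*

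$$
\sum_j(S^{k-1}\cdots S^0)_{ij}\,f_0(\xi_j)=f_{t_k}\big(\psi_{t_k}(\xi_i)\big)+O(\epsilon^{\gamma/2}).
$$

## 5 Conclusion

Once queries are recentred, the description of attention as heat diffusion under a learned metric holds for an entire deep network. It allows the metric to be recomputed at every layer, and it needs barely more tokens than it takes to populate the attention windows.

The result has limits. It concerns recentred attention, and we claim no convergence for $r=0$. It assumes one head, noiseless inputs and a manifold without boundary. Apart from Corollary 2, it stops at the first singularity or self-intersection. The exponent in the number of tokens is optimal, but we do not claim this for the error rate.

A natural question remains. When a neck of the data manifold pinches, does the network continue along a weak mean curvature flow and split the tokens into clusters accordingly?

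# Appendices

## A Proof of the deep limit

We borrow three general devices: a change of parametrization in the spirit of DeTurck (1983), the maximal function of Peetre (1975), and the use of maximal regularity for nonlinear schemes, as in Akrivis et al. (2017).

### A.1 Notation and standard facts

Put $h=\sqrt\epsilon$ and $\eta=h^\delta\ge h$. Fix $p>m+2$ with $(m+2)/p<\delta-\gamma$.

After multiplying by a cutoff, we may assume that $\phi$ and $b$ are smooth and compactly supported. The proof shows that the network evaluates them only within $o(1)$ of $H_{t_k}(\mathcal M)$, so the cutoff does not change the tokens.

Constants $C_0$ depend only on $H,\phi,b$. Constants $C$, and those implicit in $O(\cdot)$, may also depend on $\mu,r,p$ and a number $\Lambda$ chosen in Section A.5. We take $h$ small in terms of all of them. No constant depends on $N$, on a token or on a layer.

We write $d$ for the distance of $g_0$. The metrics $g_t$ are uniformly equivalent. At level $k$, the symbols $\nabla,\Delta,\exp$ refer to $g_{t_k}$, and $H,Y,\phi,b,\tau$ are taken at time $t_k$. By $\log_\zeta\zeta'$ we mean any shortest vector whose image under $\exp_\zeta$ is $\zeta'$.

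**Sampling.** Put

$$
\omega_{ij}=1+d(\xi_i,\xi_j)/h,\qquad u^0_{ij}=h^{-1}\log_{\xi_i}\xi_j,
$$

with the logarithm of $g_0$. By Assumption 3, a ball of radius $Rh$, $R\ge1$, contains between $Nh^m/C$ and $CR^mNh^m$ of the $\xi_j$. In particular $\sum_je^{-\omega_{ij}^2/C}=O(Nh^m)$.

Let $\varrho=d\mu/d\mathrm{vol}_{g_0}$. If $F$ is Lipschitz on $T_{\xi_i}\mathcal M$ and $|F|+|\nabla F|\le Ce^{-|u|^2/C}$, then

$$
\frac1{Nh^m}\sum_jF(u^0_{ij})=\varrho(\xi_i)\int F(u)\,du+O(\eta). \tag{5}
$$

Indeed, points beyond half the injectivity radius contribute an exponentially small amount. Replacing the empirical measure by $\mu$, cell by cell, costs $O(\eta)$. Freezing the density in normal coordinates costs $O(h)$.

**Maximal functions.** For sequences and for functions on $\mathcal M$, define

$$
f_i^*=\max_j\frac{|f_j|}{\omega_{ij}},\qquad f^*(\zeta)=\sup_{\zeta'}\frac{|f(\zeta')|}{1+d(\zeta,\zeta')/h}.
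$$

For sequences, $\|f\|_p^p=\frac1N\sum_i|f_i|^p$. For functions, $\|f\|_p$ is the $L^p$ norm. The triangle inequality gives $f_j^*\le\omega_{ij}f_i^*$, and similarly for functions. So $f^*$ varies by at most a factor $2$ over distance $h$, and in both cases

$$
\sup f^*\le Ch^{-m/p}\|f^*\|_p. \tag{6}
$$

Suppose a measure $\mathfrak m$ gives mass at most $C(Rh)^m$ to every ball of radius $Rh$, $R\ge1$. Then

$$
F(\zeta)=h^{-m}\!\int e^{-d(\zeta,\zeta')^2/Ch^2}|f(\zeta')|\,d\mathfrak m(\zeta')\quad\text{satisfies}\quad\|F^*\|_p\le C\|f\|_{L^p(\mathfrak m)}. \tag{7}
$$

Indeed, Hölder's inequality gives $F^*(\zeta)^p\le Ch^{-m}\int(1+d(\zeta,\zeta')/h)^{-p}|f|^p\,d\mathfrak m$. Integrate in $\zeta$ and use $p>m$.

**Heat equation.** Let $\mathsf P_\lambda=e^{\lambda\Delta_{g_t}/2}$, with kernel $\mathsf p_\lambda$. We use the following classical facts, uniformly in $t\in[0,T]$ and $0<\lambda\le1$.

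**(F1)** We have $\mathsf p_\lambda+\sqrt\lambda\,|\nabla\mathsf p_\lambda|\le C\lambda^{-m/2}e^{-d^2/C\lambda}$. In normal coordinates $v$ on a ball of fixed radius, the measure $\mathsf p_\lambda(\zeta,\cdot)\,d\mathrm{vol}$ has density

$$
(2\pi\lambda)^{-m/2}e^{-|v|^2/2\lambda}\big(1+O(\lambda+|v|^2)\big)+O(\lambda^2).
$$

See Cheng et al. (1981) and Berline et al. (1992, Chapter 2).

**(F2)** We have $|\nabla^2\mathsf P_\lambda f|\le C\,\mathsf P_\lambda(|\nabla f|+|\nabla^2f|)$. This follows from the maximum principle, because Bochner's formula makes $(|\nabla\mathsf P_\lambda f|^2+|\nabla^2\mathsf P_\lambda f|^2)^{1/2}$ a subsolution of $\partial_\lambda-\frac12\Delta-C$.

**(F3)** If $T'\le T$, $U\in W^{2,1}_p(\mathcal M\times[0,T'])$ and $U(0)=0$, then

$$
\sup_{t\le T'}\|U(t)\|_{C^1}^p+\int_0^{T'}\|\nabla^2U\|_p^p\,dt\le C\int_0^{T'}\big\|\partial_tU-\tfrac12\Delta_{g_t}U\big\|_p^p\,dt.
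$$

This is the parabolic $L^p$ estimate and the parabolic Sobolev embedding, applied in charts (Ladyzhenskaya et al., 1968, Theorem IV.9.1 and Lemma II.3.3). Extending the forcing by zero shows that $C$ is independent of $T'$.

### A.2 Describing the tokens at one level

At each level $k$ we construct a smooth map $W:\mathcal M\to\mathbb R^n$, points $\zeta_i\in\mathcal M$ and linear maps $L_i$. We usually omit the index $k$. The fitted surface $X$ and the residuals $e_i$ are defined by

$$
X=H+W,\qquad x_i=X(\zeta_i)+h^2e_i.
$$

Put $\Phi_i=D\phi(x_i)$ and $J_i=\Phi_i\,dX(\zeta_i)$. Let $E_i\subset\mathbb R^{n'}$ be the range of $J_i$, let $P_i$ be the orthogonal projection onto $E_i$, and let $P_i^\perp=I-P_i$. The map $L_i$ goes from $T_{\xi_i}\mathcal M$ to $E_i$. Define

$$
u_{ij}=\frac{\log_{\zeta_i}\zeta_j}h,\qquad a_{ij}=\frac{P_i(y_j-y_i)}h,\qquad\Omega_{ij}=\Big(1+\frac{|y_j-y_i|^2}{h^2}\Big)^{1/2}.
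$$

We measure errors by

$$
\sigma_i=\max_j\frac{|a_{ij}-L_iu^0_{ij}|}{\omega_{ij}^2},\qquad \theta_i=\eta+\|W\|_{C^1}+\sigma_i^*,\qquad s_i=\theta_i+e_i^*+|\nabla^2W|^*(\zeta_i).
$$

Thus $\sigma_i$ measures how far the keys near $y_i$ are from an affine image of the input sample. Note that $h\le\theta_i\le s_i$ and $\theta_i^*=\theta_i$.

A level is **good** if the following two conditions hold.

**(G1)** $\max_is_i\le h^\gamma$ and $\sup|\nabla^2W|\le h^\gamma$.

**(G2)** All ratios $\Omega_{ij}/\omega_{ij}$ and all singular values of the maps $L_i$ lie in $[\Lambda^{-1},\Lambda]$.

At level $0$ take $W=0$, $\zeta_i=\xi_i$ and $L_i=dY_0(\xi_i)$. Then $e_i=0$, and Taylor's formula gives $\sigma_i\le C_0h$. Since $Y_0$ is an embedding, level $0$ is good when $\Lambda\ge C_0$.

Until the end of Section A.4 we work at a good level and fix a token $i$. We write $u_j,a_j,\omega_j,\Omega_j$ for $u_{ij},a_{ij},\omega_{ij},\Omega_{ij}$. We also drop the index $i$ from $\theta_i,s_i,\Phi_i,J_i,E_i,P_i,L_i$. Derivatives of $H,Y,X,W$ are taken at $\zeta_i$ unless stated otherwise.

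Define $w_j$, $c_j$ and $R$ by

$$
x_j-x_i=h\,dX\,u_j+h^2w_j,\qquad y_j-y_i=hJu_j+h^2c_j,
$$

$$
R(u)=h^{-2}\big[W(\exp_{\zeta_i}hu)-W(\zeta_i)-h\,dW\,u\big].
$$

The last formula is used for $h|u|\le\operatorname{diam}(\mathcal M,g_{t_k})$. Beyond this ball, $R$ is extended to be constant along rays.

**Lemma 1 (Local expansions).** *For all $j$:*

*(a) $C_0^{-1}\Omega_j\le1+|u_j|\le C_0\Omega_j$, $\;|w_j|+|c_j|\le C_0\Omega_j^2$, and $s_j\le C\omega_js$.*

*(b) $J=dY+O(\theta)$ and $a_j=Ju_j+O(h\omega_j^2)$.*

*(c) $w_j=\frac12\nabla^2H(u_j,u_j)+R(u_j)+e_j-e_i+O(h\omega_j^3)$, and $|R(u)|+|\nabla R(u)|\le Cs(1+|u|)^3$.*

*(d) $w_j=\frac12\nabla^2H(u_j,u_j)+O(s\omega_j^3)$ and $c_j=\frac12\nabla^2Y(u_j,u_j)+O(s\omega_j^3)$.*

**Proof:** The embeddings $Y_t$ are uniformly bi-Lipschitz. By (G1), $\phi\circ X$ is $C^1$-close to $Y$, so it is bi-Lipschitz with constant $C_0$. Also $|y_j-\phi(X(\zeta_j))|\le C_0h^2$. This proves the first claim of (a) and gives $|x_j-x_i|\le C_0h\Omega_j$. The second claim is Taylor's formula, since $\|X\|_{C^2}\le C_0$. By (G2), $1+d(\zeta_i,\zeta_j)/h$ is comparable to $\omega_j$, which gives the third.

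Part (b) follows from $x_i=H(\zeta_i)+O(\theta)$, $dX=dH+O(\theta)$ and $a_j=Ju_j+hPc_j$.

For (c), expand $H$ along the geodesic from $\zeta_i$ to $\zeta_j$. The function $R$ and its gradient vanish at $0$. On the ball where $R$ is given by its formula,

$$
|D^2R(u)|\le C(|\nabla W|+|\nabla^2W|)(\exp_{\zeta_i}hu)\le Cs(1+|u|).
$$

This gives the bound on $R$. Since $|e_j|\le s\omega_j$, the first part of (d) follows. Finally,

$$
c_j=\Phi w_j+\tfrac1{2}h^{-2}D^2\phi(x_i)(x_j-x_i,x_j-x_i)+O(h\omega_j^3).
$$

The vectors $(x_j-x_i)/h$ and $dH\,u_j$ are both $O(\omega_j)$ and differ by $O(\theta\omega_j^2)$. The chain rule $\nabla^2Y=D\phi\,\nabla^2H+D^2\phi(dH,dH)$ completes the proof. $\square$

### A.3 One attention block

Let $G(v)=e^{-|v|^2/2}$ and let $Z$ be a standard Gaussian vector in $T_{\zeta_i}\mathcal M$. Put

$$
K_j(\zeta)=\frac1{Nh^m}\,G\Big(\frac{Y(\zeta)-Y(\zeta_j)}h\Big),\qquad\mathcal D=\sum_jK_j.
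$$

**Lemma 2 (Gaussian averages).** *We have $\mathcal D(\zeta_i)\ge c_*$ for a constant $c_*>0$. Let $\kappa$ be fixed and let $|q-y_i|\le\kappa h\theta$. Then, with constants depending also on $\kappa$,*

$$
S_j(q)\le\frac{C\,e^{-\omega_j^2/C}}{Nh^m},\qquad\sum_j\Big|S_j(q)-\frac{K_j(\zeta_i)}{\mathcal D(\zeta_i)}\Big|\le C\theta.
$$

*For every locally Lipschitz $f$ with $|f|+|\nabla f|\le(1+|u|)^3$,*

$$
\sum_jS_j(q)f(u_j)=\mathbb Ef(Z)+O(\theta).
$$

**Proof:** Suppose that $|F|+|\nabla F|\le Ce^{-|v|^2/4}$. Let $v_j,v_j'$ be vectors with $|v_j-v_j'|\le C\theta\omega_j^2$ and $1+\min(|v_j|,|v_j'|)\ge\omega_j/C$. Then $|F(v_j)-F(v_j')|\le C\theta e^{-\omega_j^2/C}$. This follows from the mean value theorem if $|v_j-v_j'|\le1$, and from the bound on $F$ otherwise. Summing gives

$$
\sum_j|F(v_j)-F(v_j')|\le C\theta Nh^m. \tag{8}
$$

By Lemma 1, both $(y_j-q)/h$ and $(Y(\zeta_j)-Y(\zeta_i))/h$ equal $dY\,u_j+O(\theta\omega_j^2)$. Also $|dY\,u_j|=|u_j|$. So by (8), the three families of weights

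$$
\frac{G((y_j-q)/h)}{Nh^m},\qquad K_j(\zeta_i),\qquad\frac{G(u_j)}{Nh^m}
$$

differ by $O(\theta)$ in $\ell^1$. The pointwise bound shows that this remains true after multiplication by $\omega_j^3$.

Lemma 1(b) and the definition of $\sigma_i$ give $u_j=J^{-1}Lu^0_{ij}+O(\theta\omega_j^2)$. By (G2), $J^{-1}L$ and its inverse are bounded. Apply (8) to $F=Gf$, and then (5):

$$
\frac1{Nh^m}\sum_jG(u_j)f(u_j)=\frac{\varrho(\xi_i)}{|\det J^{-1}L|}\int Gf\,du+O(\theta).
$$

The prefactor is bounded above and below and does not depend on $f$. Dividing by the case $f=1$ proves all the claims. $\square$

Let $\mathcal P=dY\,dY^*$ be the field of projections onto the tangent planes of $Y$. Define the smooth field $\nu=\frac12(I-\mathcal P)D\phi(H)\Delta H$. A bar denotes an average over $j$ with weights $S_j(q)$.

**Lemma 3 (Recentring).** *At $q=q_i^r$, the displacement $v_i=A(q_i^r)-x_i=h\,dX\,\bar u+h^2\bar w$ satisfies*

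$$
|P\Phi v_i|\le Ch^3s,\qquad h\bar u=h^2\tau(\zeta_i)+O(h^2s),\qquad\Phi v_i=h^2\nu(\zeta_i)+O(h^2s).
$$

*Moreover $|v_i|\le C_0h^2$ and $|q_i^r-y_i|\le Ch\theta$.*

**Proof:** If $|q-y_i|\le\kappa h\theta$, Lemma 2 gives $\bar u=O(\theta)$ and $\bar w=O(1)$. Hence $|A(q)-x_i|\le Ch\theta$. By induction over the $r$ corrections, all the queries $q^l=q_i^l$ lie in a ball $|q-y_i|\le Ch\theta$. We work in this ball.

Consider the tangential displacement

$$
\Psi(q)=P\Phi\big(A(q)-x_i\big)=hJ\bar u+h^2P\Phi\bar w.
$$

Differentiating (1) gives $DA=h^{-2}\operatorname{Cov}(x,y)$, where the covariance is taken with weights $S_j(q)$. Therefore

$$
D\Psi=\operatorname{Cov}(Ju+hP\Phi w,\;Ju+hc).
$$

By Lemma 2, $\operatorname{Cov}(u,u)=I+O(\theta)$. By Lemma 1(b), $JJ^*=P+O(\theta)$. Since odd Gaussian moments vanish, Lemmas 1(d) and 2 give $\operatorname{Cov}(u,c)=O(s)$. As $P^\perp J=0$, we obtain

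$$
D\Psi\,P=P+O(\theta),\qquad D\Psi\,P^\perp=O(hs). \tag{9}
$$

Write $\Psi_l=\Psi(q^l)$, so that $|\Psi_l|\le Ch\theta$. We have $|A(q^l)-x_i|\le C(|\Psi_l|+h^2)$ and $P^\perp\Phi(A(q^l)-x_i)=h^2P^\perp\Phi\bar w$. Expanding $\phi$ in the query update gives

$$
P(q^{l+1}-q^l)=-\Psi_l+O(|\Psi_l|^2+h^4),\qquad P^\perp(q^{l+1}-q^l)=O(h^2).
$$

Integrating (9) along the segment from $q^l$ to $q^{l+1}$ yields

$$
|\Psi_{l+1}|\le C\theta|\Psi_l|+Ch^3s.
$$

Thus $|\Psi_r|\le Ch\theta^{r+1}+Ch^3s$. Since $\theta^r\le h^{\gamma r}\le h^2$, the first claim follows.

Next, $\bar w=\frac12\Delta H+O(s)$ by Lemmas 1(d) and 2. Also $J^{-1}P=(J^*J)^{-1}J^*=dY^*+O(\theta)$. Insert these into

$$
h\bar u=J^{-1}\big(\Psi_r-h^2P\Phi\bar w\big),\qquad\Phi v_i=\Psi_r+h^2P^\perp\Phi\bar w
$$

to obtain the second and third claims. Finally, $v_i=h^2(dH\,\tau+\frac12\Delta H)+O(h^{2+\gamma})$, so $|v_i|\le C_0h^2$ for small $h$. $\square$

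### A.4 Passing to the next level

Suppose that $t_{k+1}\le T$, and mark quantities at level $k+1$ with a plus sign. From now on, bars refer to $q=q_i^r$.

Fix a smooth function $\chi$ on $[0,\infty)$ with $\chi(a)=1/a$ for $a\ge c_*$. Define

$$
z=\chi(\mathcal D)\sum_jK_j\,e_j,\qquad W^+=\mathsf P_{h^2}W+h^2z,\qquad\zeta_i^+=\exp_{\zeta_i}(h\bar u). \tag{10}
$$

This determines $X^+$ and $e^+$. The maps $L_i^+$ are constructed in Lemma 5.

Put $\hat z=|z|+h|\nabla z|+h^2|\nabla^2z|$. By Lemma 1(a) and (G2), any ball of radius $Rh$, $R\ge1$, contains at most $CR^mNh^m$ of the $\zeta_j$. Hence $\mathcal D$, $h\nabla\mathcal D$ and $h^2\nabla^2\mathcal D$ are bounded, and

$$
\hat z(\zeta)\le\frac C{Nh^m}\sum_je^{-d(\zeta,\zeta_j)^2/Ch^2}|e_j|.
$$

Using $|e_j|\le s\omega_j$ and (7), we get

$$
\hat z\le Cs\ \text{ on }B(\zeta_i,h),\qquad\|\hat z^*\|_p\le C\|e\|_p. \tag{11}
$$

**Lemma 4 (Residuals).** *We have $|\nabla(X^+-X)|\le Chs$ on $B(\zeta_i,h)$, and $|e_i^+|\le C\theta_i$.*

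**Proof:** Write

$$
X^+-X=(H_{t_{k+1}}-H_{t_k})+\tfrac12\int_0^{h^2}\mathsf P_\lambda\Delta W\,d\lambda+h^2z.
$$

By (F1), $|\nabla\mathsf P_\lambda\Delta W|\le C\lambda^{-1/2}s$ on $B(\zeta_i,h)$ for $\lambda\le h^2$. Together with (11), this proves the first claim.

Integrating $W-W(\zeta_i)$ against the expansion in (F1) gives $(\mathsf P_{h^2}W-W)(\zeta_i)=h^2\,\mathbb ER(Z)+O(h^3)$. With equation (3), this yields

$$
(X^+-X)(\zeta_i)=h^2\big[\tfrac12\Delta H+b(H(\zeta_i))+\mathbb ER(Z)+z(\zeta_i)\big]+O(h^3). \tag{12}
$$

Since $|h\bar u|\le Ch^2$, we have

$$
X^+(\zeta_i^+)=X(\zeta_i)+h\,dX\,\bar u+(X^+-X)(\zeta_i)+O(h^3).
$$

On the other hand, Algorithm 1 gives

$$
x_i^+=X(\zeta_i)+h\,dX\,\bar u+h^2\big[e_i+\bar w+b(x_i)\big].
$$

By Lemma 2 and $|e_j|\le1$, we have $\bar e=z(\zeta_i)+O(\theta)$. So Lemmas 1(c) and 2 give

$$
e_i+\bar w=\tfrac12\Delta H+\mathbb ER(Z)+z(\zeta_i)+O(\theta).
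$$

Also $b(x_i)=b(H(\zeta_i))+O(\theta)$. Comparison with (12) shows that $x_i^+-X^+(\zeta_i^+)=O(h^2\theta)$. $\square$

**Lemma 5 (The sample stays regular).** *There is a linear map $Q:E_i\to E_i^+$ with singular values in $[e^{-C_0h^2},e^{C_0h^2}]$ such that, with $L_i^+=QL_i$,*

$$
\sigma_i^+\le e^{C_0h^2}\sigma_i+Ch^2s_i.
$$

*Moreover $e^{-C_0h^2}\le\Omega_{ij}^+/\Omega_{ij}\le e^{C_0h^2}$ for all $j$.*

**Proof:** We first compare the planes. We have $\Phi^+-\Phi=O(h^2)$ and $d(\zeta_i^+,\zeta_i)=O(h^2)$. By Lemma 4, $J^+-J=O(hs)$ in a chart. Hence

$$
P^+-P=O(hs). \tag{13}
$$

Let $\mathcal P_X$ be the field of tangent projections of $\phi\circ X$. It is a smooth function of $(\zeta,W,\nabla W)$ and equals $\mathcal P$ when $W$ and $\nabla W$ vanish. Thus

$$
|\nabla\mathcal P_X-\nabla\mathcal P|\le C(|W|+|\nabla W|+|\nabla^2W|).
$$

On the geodesic from $\zeta_i$ to $\zeta_j$ this is at most $Cs\omega_j$. Since $P_j=\mathcal P_X(\zeta_j)+O(h^2)$, integration gives

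$$
P_j-P=h\,\nabla_{u_j}\mathcal P(\zeta_i)+O(hs\omega_j^2). \tag{14}
$$

We next follow the keys. With $B=\partial_t\phi+D\phi\,b$,

$$
y_j^+-y_j=\Phi_jv_j+h^2B(x_j)+O(h^4). \tag{15}
$$

Apply Lemma 3 to token $j$ and use $s_j\le C\omega_js$. This gives

$$
P_j\Phi_jv_j=O(h^3s\omega_j),\qquad\Phi_jv_j=h^2\nu(\zeta_i)+O(h^2s\omega_j),\qquad|\Phi_jv_j|\le C_0h^2.
$$

Writing $P=P_j-(P_j-P)$ and using (14), we obtain

$$
P\Phi_jv_j=-h^3(\nabla_{u_j}\mathcal P)\,\nu(\zeta_i)+O(h^3s\omega_j^2).
$$

Also $B(x_j)-B(x_i)=h\,DB(x_i)\,dX\,u_j+O(h^2\omega_j^2)$. Both main terms are linear in $u_j$. Define $M:E\to E$ by

$$
M(Ju)=P\big[DB(x_i)\,dX\,u-(\nabla_u\mathcal P)\,\nu(\zeta_i)\big],
$$

so that $\|M\|\le C_0$. By (15) and Lemma 1(b),

$$
P(y_j^+-y_i^+)=h(I+h^2M)a_j+O(h^3s\omega_j^2),\qquad P^\perp(y_j^+-y_i^+)=O(h^2\omega_j^2).
$$

By (13), $P^+P^\perp=O(hs)$. Therefore

$$
a_j^+=Qa_j+O(h^2s\omega_j^2),\qquad Q=P^+(I+h^2M).
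$$

For $a\in E$ we have $|P^+a|^2=|a|^2-|(P-P^+)a|^2=(1-O(h^2s^2))|a|^2$. Since $s\le h^\gamma$, the singular values of $Q$ are as claimed. The bound on $\sigma_i^+$ follows.

Finally we compare distances. By Lemmas 1(a) and 3,

$$
|\langle y_j-y_i,\Phi v_i\rangle|\le h|Ju_j|\,|P\Phi v_i|+h^2|c_j|\,|\Phi v_i|\le C_0h^4\Omega_j^2.
$$

The same bound holds with $i$ and $j$ exchanged. Also $|B(x_j)-B(x_i)|\le C_0h\Omega_j$ and $|y_j^+-y_j|\le C_0h^2$. Expanding $|y_j^+-y_i^+|^2$ by (15) now gives $|(\Omega_j^+)^2-\Omega_j^2|\le C_0h^2\Omega_j^2$. $\square$

### A.5 Summing over the layers

Superscripts now denote levels.

**Lemma 6 (Curvature of the fitted surface).** *If levels $0,\dots,k-1$ are good and $t_k\le T$, then*

$$
\|W^k\|_{C^1}^p+h^2\sum_{l\le k}\big\||\nabla^2W^l|^*\big\|_p^p\le Ch^2\sum_{l<k}\|e^l\|_p^p.
$$

**Proof:** For $l<k$ and $0\le\lambda\le h^2$, put $U(t_l+\lambda)=\mathsf P_\lambda W^l+\lambda z^l$, using the semigroup of $g_{t_l}$. By (10), $U$ is continuous in time and $U(t_l)=W^l$. In particular $U(0)=0$. On each time interval,

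$$
\partial_tU-\tfrac12\Delta_{g_t}U=z^l-\tfrac\lambda2\Delta_{g_{t_l}}z^l+\tfrac12(\Delta_{g_{t_l}}-\Delta_{g_t})U=O(\hat z^l)+O(h^2)(|\nabla U|+|\nabla^2U|).
$$

Apply (F3) and (11), and absorb the last term for small $h$:

$$
\sup_{t\le t_k}\|U(t)\|_{C^1}^p+\int_0^{t_k}\|\nabla^2U\|_p^p\,dt\le Ch^2\sum_{l<k}\|e^l\|_p^p. \tag{16}
$$

For $0\le\lambda\le h^2/2$ we have

$$
W^{l+1}=\mathsf P_{h^2-\lambda}\big(U(t_l+\lambda)-\lambda z^l\big)+h^2z^l.
$$

By (F2), (F1), (7) and (11),

$$
\big\||\nabla^2W^{l+1}|^*\big\|_p\le C\|\nabla^2U(t_l+\lambda)\|_p+C\sup_{t\le t_k}\|U(t)\|_{C^1}+C\|e^l\|_p.
$$

The $C^1$ term also covers the change of connection between different times. Take $p$-th powers, integrate in $\lambda$, sum over $l<k$ and use (16). $\square$

**Proof of Theorem 1.** Let $C_0$ bound the constants in Lemma 5 and in the description of level $0$. Choose $\Lambda=C_0e^{C_0T}$. This is legitimate because $C_0$ does not depend on $\Lambda$.

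We prove by induction that every level with $t_k\le T$ is good. Suppose that levels $0,\dots,k-1$ are good. Then level $k$ is defined, and it satisfies (G2) by Lemma 5. It remains to prove (G1).

For $l\le k$, put $\mathcal E_l=h^2\sum_{l'<l}\|\theta^{l'}\|_p^p$. We have $e^0=0$. Lemma 4 and the identity $\theta^*=\theta$ give

$$
(e^l)_i^*\le C\theta_i^{l-1}\qquad(1\le l\le k). \tag{17}
$$

Hence, by Lemma 6,

$$
\|W^l\|_{C^1}^p+h^2\sum_{l'\le l}\big\||\nabla^2W^{l'}|^*\big\|_p^p\le C\mathcal E_l. \tag{18}
$$

At a good level, each point of $\mathcal M$ lies in at most $CNh^m$ of the balls $B(\zeta_i,h)$. Averaging over these balls gives $\frac1N\sum_if^*(\zeta_i)^p\le C\|f^*\|_p^p$ for every function $f$. So (17) and (18) imply

$$
h^2\sum_{l'<l}\|s^{l'}\|_p^p\le C\mathcal E_l.
$$

Iterate Lemma 5 and use $s^*\le Cs$, which is part of Lemma 1(a). This gives

$$
(\sigma^l)_i^*\le Ch+Ch^2\sum_{l'<l}s_i^{l'}.
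$$

By Hölder's inequality in $l'$, we get $\|(\sigma^l)^*\|_p^p\le Ch^p+C\mathcal E_l$. Together with (18),

$$
\|\theta^l\|_p^p\le C\eta^p+Ch^2\sum_{l'<l}\|\theta^{l'}\|_p^p\qquad(l\le k).
$$

The discrete Gronwall inequality gives $\|\theta^l\|_p\le C\eta$ for all $l\le k$, with $C$ independent of $k$.

By (17) and (18), $\|(e^k)^*\|_p\le C\eta$ and $\||\nabla^2W^k|^*\|_p\le Ch^{-2/p}\eta$. Now (6) yields

$$
\max_is_i^k+\sup|\nabla^2W^k|\le Ch^{\delta-(m+2)/p}\le h^\gamma
$$

for small $h$. This is (G1), and the induction is complete.

It remains to locate the tokens. By Lemma 3 and (10), $\zeta_i^{k+1}$ lies within $Ch^{2+\gamma}$ of $\psi_{t_{k+1}}\psi_{t_k}^{-1}(\zeta_i^k)$. The map $\psi_{t_{k+1}}\psi_{t_k}^{-1}$ has Lipschitz constant at most $1+Ch^2$. Summing over at most $T/h^2$ layers gives $d(\zeta_i^k,\psi_{t_k}(\xi_i))\le Ch^\gamma$. Finally, (G1) gives $|x_i^k-H_{t_k}(\zeta_i^k)|\le Ch^\gamma$. These two bounds prove the theorem. $\square$

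## B Proof of the optimal exponent

**Proof of Theorem 2(i).** Increasing $\gamma$ if necessary, choose

$$
2/r<\gamma<\delta<\min\{1,\,2\beta/(m+2)\}.
$$

Take the Voronoi cells of a maximal $\frac12h^{1+\delta}$-separated subset of $\mathcal M$. They have diameter at most $h^{1+\delta}$ and mass at least $h^{(1+\delta)m}/C$. By the Chernoff bound, a given cell violates Assumption 3 with probability at most

$$
2\exp\big(-Nh^{m+(m+2)\delta}/C\big)\le2\exp\big(-h^{(m+2)\delta-2\beta}/C\big).
$$

The exponent $(m+2)\delta-2\beta$ is negative, and there are at most $Ch^{-2m}$ cells. A union bound and Theorem 1 complete the proof. $\square$

**Proof of Theorem 2(ii).** Put $R_0=h\log(1/h)$ and $a=10r+5$. Fix an integer $K>m/(2\beta)$ and put $R_1=(a+1)^{2K}R_0$. The probability that some input token has $K$ other tokens within distance $R_1$ is at most $N(CNR_1^m)^K$, which tends to zero. Assume that this does not happen.

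We divide the tokens into groups, each contained in a ball centred at one of its input tokens. Start with singletons and radius $R_0$. Whenever two groups with radii $\rho\ge\rho'$ have centres within $a\rho$, merge them. Keep the first centre and take the radius $(a+1)\rho$.

A group of $j$ tokens has radius at most $(a+1)^{j-1}R_0$. The first group with more than $K$ tokens would have at most $2K$ tokens and radius at most $R_1$, which is excluded. So the process ends with all radii at most $R_1$. The centres of any two groups are then more than $a\max(\rho,\rho')$ apart.

Suppose that at some layer each token is within twice its group's radius of that group's centre. Let $x_i$ belong to a group of radius $\rho$. Tokens of other groups are at distance at least $(10r+1)\rho$ from $x_i$. Hence, if $|q-x_i|\le5r\rho$, each of them has weight

$$
S_j(q)\le e^{-R_0^2/2h^2}S_i(q).
$$

All tokens lie in the convex hull of $H_0(\mathcal M)$. So $A(q)$ is within $\kappa=CNe^{-\log^2(1/h)/2}$ of the convex hull of the group of $x_i$. In particular $|A(q)-x_i|\le4\rho+\kappa\le5\rho$. By induction, $|q_i^l-x_i|\le5l\rho$ for $l\le r$.

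Thus one layer increases the largest distance from a group's tokens to its centre by at most $\kappa$. Since $\kappa T/h^2\le R_0$ for small $h$, the supposition holds at all layers $k\le T/\epsilon$. Every token therefore moves by at most $3R_1=O(\sqrt\epsilon\log(1/\epsilon))$. $\square$
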